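# A Signed Bootstrap for the Design Mean Squared Error of Robust Small Area Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust small area predictors are used when the working model is in doubt, yet their mean squared error (MSE) is usually estimated under that model. We study how well it can be estimated with no model. Suppose that $n$ of the $N$ units of an area are chosen by simple random sampling, and that the parameters of the predictor are fixed or fitted from other areas. For the Sinha–Rao predictor and several related ones, we construct a bootstrap with signed weights whose design bias is at most $Cn^5\kappa S^2$ in every finite population. Here $S^2$ is the variance of the residuals and $\kappa=e^{-n\{I(f)+o(1)\}}$ as $n/N\to f<1$. The exponent $I$ is explicit and positive, with $I(0)=\log 2$. For the Sinha–Rao predictor with Huber's function, we prove that no MSE estimator has a better exponent. For that predictor and bounded residuals, we also control the average error over areas when the parameters and the tuning constant are chosen from the data.

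**Keywords:** Small area estimation; Bootstrap; Design mean squared error; Outliers; Minimax bias

## 1 Introduction

Estimates for areas with few sampled units are commonly based on the nested error regression model. The associated linear predictor reacts strongly to outliers, and this has led to the robust predictors of Sinha & Rao (2009), Jiongo et al. (2013) and Chambers et al. (2014). Their accuracy is hard to assess, because they are nonlinear and are meant for populations in which the model fails.

Jiongo & Nguimkeu (2016) proposed a residual bootstrap for the MSE of the Sinha–Rao predictor. They expected it to work whether the outliers affect the errors, the area effects or the regression coefficients. Their consistency theorem, however, assumes stable distributions with finite variance, and such distributions are normal. It therefore does not cover the contaminated populations of their simulations. Hall & Maiti (2006) dispense with normality, but they treat the linear predictor and keep the nested error structure.

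One way to allow every kind of contamination is to regard the population as fixed and to estimate the MSE under the sampling design. Exactly unbiased estimators are known for normally distributed direct estimates (Rivest & Belmonte 2000) and for linear predictors with given parameters (Jiang et al. 2011). Other proposals rely partly on the model (Rao et al. 2018, Pfeffermann & Ben-Hur 2019) or on splitting the sample (Dong & Li 2026); Rao & Rao (2026) give a recent review. For a nonlinear predictor there is a basic obstacle. Its MSE is an average over sets of $n+1$ units, namely $n$ sampled units and one nonsampled unit. In general such an average has no unbiased estimator based on $n$ units (compare Halmos 1946).

In this paper we measure the cost of the missing unit. Put $m=n+1$ and

$$\kappa(N,n)=2^{-m}\left\{\binom{N+m}{m}\Big/\binom Nm\right\}^{1/2}=2^{-m}\prod_{j=1}^m\left(\frac{N+j}{N+1-j}\right)^{1/2}.\tag{1}$$

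If $n\to\infty$ and $n/N\to f\in[0,1)$, a Riemann sum gives

$$-\frac1n\log\kappa(N,n)\to I(f)=\log2-\frac12\int_0^1\log\frac{1+fu}{1-fu}\,du>0.\tag{2}$$

We prove three results under simple random sampling within areas.

First, for robust predictors with given parameters, an explicit MSE estimator has bias at most a power of $n$ times $\kappa(N,n)$, relative to the residual variance. This holds in every population, whatever the number, size and origin of its outliers.

Second, for the Sinha–Rao predictor with Huber's function and given parameters, every MSE estimator has bias at least $\kappa(N,n)$ divided by a power of $n$ in some population, provided that $n$ is large enough and the sampling fraction stays away from one. Thus $I(f)$ is the exact exponent of the minimax bias. The same construction rules out a model-free consistent estimator when the number of areas grows and the area sizes stay fixed.

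Third, for that predictor and bounded residuals, the average of our estimator over areas is accurate uniformly in the parameters. It therefore applies to any method of fitting them.

Repeated jackknife or bootstrap corrections reduce the bias of a smooth functional to any fixed power of $1/n$ (Hall & Martin 1988, Withers & Nadarajah 2010). For binary data, bias reduction is a problem of polynomial approximation in one variable (Jiao & Han 2020). In that setting it is classical that losing one degree can cost exponentially little; see Linial & Nisan (1990) for a related use. Our lower bound follows this tradition, using the moment matching method of, for example, Wu & Yang (2016). Alternating weights are also familiar from species prediction (Good & Toulmin 1956). What is new, to our knowledge, is the upper bound. It shows that for nonsmooth robust predictors, arbitrary real-valued populations have the same exponent as binary ones. The proof writes the bias in terms of Taylor coefficients of finite Blaschke products.

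Section 2 sets out the framework and the predictors. Section 3 describes the estimator and proves the main result, Theorem 2. Section 4 gives the lower bound, and Section 5 treats estimated parameters. Section 6 concludes, and the remaining proofs are in Section 7.

## 2 Preliminaries

We first fix the notation. We then state the only condition that we place on the predictor.

### 2.1 Sampling Framework

The population consists of areas $\mathcal U_1,\dots,\mathcal U_k$ of sizes $N_1,\dots,N_k$. Unit $j$ of area $i$ carries a response $y_{ij}\in\mathbb R$ and covariates $x_{ij}\in\mathbb R^p$. These are arbitrary fixed numbers, and the area means of the covariates are known. Independent simple random samples $s_i\subset\mathcal U_i$ are drawn without replacement, with sizes $2\le n_i<N_i$. The symbol $E$ denotes expectation under this design.

Until Section 5 we consider one area and drop the index $i$. Write $f=n/N$ and $m=n+1$, and let $\bar Y$ be the area mean. For a given vector $\beta$, the residuals are $r_j=y_j-x_j^\top\beta$. For $A\subset\mathcal U$, let $\bar r_A$, $S_A^2$ and $R_A$ be their mean, variance (with divisor $|A|-1$) and range over $A$. Then

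$$R_A^2\le2(|A|-1)S_A^2.\tag{3}$$

A *resample* of size $q$ from $A$ is a vector $\mathbf a=(a_j)_{j\in A}$ of nonnegative integers with sum $q$. Let $\mathcal M_q(A)$ be the set of these vectors. We identify subsets of $A$ with their indicator vectors and write $\mathbf e_j$ for the indicator of unit $j$. Let $d(\mathbf a)$ be the number of nonzero entries of $\mathbf a$, and let $\bar r(\mathbf a)=q^{-1}\sum_j a_jr_j$.

### 2.2 Robust Predictors

We consider predictors of the form

$$\hat Y=\frac1N\Big\{\sum_{j\in s}y_j+\sum_{j\in\mathcal U\setminus s}\big(x_j^\top\beta+\hat v(s)\big)\Big\},\tag{4}$$

where $\hat v$ is a rule that can be computed from any resample of size $n$. The target is $\mathrm{MSE}=E(\hat Y-\bar Y)^2$. Our examples are the following.

**(P1)** In the Sinha–Rao predictor, $\hat v(\mathbf a)$ is the smallest root of Fellner's (1986) equation

$$\Phi_{\mathbf a}(v)=\frac1{\sigma_e}\sum_ja_j\psi\Big(\frac{r_j-v}{\sigma_e}\Big)-\frac1{\sigma_v}\psi\Big(\frac v{\sigma_v}\Big)=0.\tag{5}$$

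Here $\sigma_e,\sigma_v>0$, and $\psi$ is continuous and nondecreasing with $u\psi(u)>0$ for $u\ne0$. The root lies between $\min(0,\min_j r_j)$ and $\max(0,\max_j r_j)$. The usual choice is Huber's function $\psi_b(u)=\max\{-b,\min(b,u)\}$, with $b>0$.

**(P2)** The bias-corrected predictor of Chambers et al. (2014), with a prescribed scale, replaces the rule $\hat v$ of (P1) by $\hat v(\mathbf a)+n^{-1}\sum_ja_j\psi_{b'}\{r_j-\hat v(\mathbf a)\}$ for a given $b'>0$.

**(P3)** The rule $\hat v$ is a fixed convex combination of order statistics of the residuals, such as the median, a trimmed mean or a Winsorized mean.

We denote the parameters of the predictor, including $\beta$, by $\theta$. In Sections 3 and 4, $\theta$ is given.

### 2.3 A Condition on the Predictor

For $\zeta\in\mathbb C^A$ write $\zeta^{\mathbf a}=\prod_j\zeta_j^{a_j}$. For a function $G$ on $\mathcal M_q(A)$, define

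$$\|G\|_A=\inf\Big\{\sum_l|\nu_l|:\ G(\mathbf a)=\sum_l\nu_l\,\zeta_{(l)}^{\mathbf a}\ \text{ for all }\mathbf a\in\mathcal M_q(A)\Big\}.$$

The sums are finite, the $\nu_l$ are complex, and all entries of the vectors $\zeta_{(l)}$ have modulus at most one. Distinct monomials are linearly independent, so every $G$ has such a representation. Since also $\|G\|_A\ge\max|G|$, this is a norm on a finite-dimensional space. In particular, the triangle inequality applies to integrals.

**Lemma 1.** *Let $|A|\ge2$ and $n\ge2$.*

*(i) $\|GG'\|_A\le\|G\|_A\|G'\|_A$.*

*(ii) For $G$ on $\mathcal M_q(A)$, $q\ge1$, and $\lambda\in\mathbb R^A$, define on $\mathcal M_{q+1}(A)$*

$$(\mathsf J_\lambda G)(\mathbf a)=\frac1{q+1}\sum_{j:a_j>0}a_j\lambda_jG(\mathbf a-\mathbf e_j).$$

*Then $\|\mathsf J_\lambda G\|_A\le e\max_j|\lambda_j|\,\|G\|_A$. In particular, the mean $n^{-1}\sum_j a_j\lambda_j$ on $\mathcal M_n(A)$ has norm at most $e\max_j|\lambda_j|$.*

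*(iii) For all $\phi\in\mathbb R^A$ and $t\in\mathbb R$, the indicator of $\{\mathbf a\in\mathcal M_n(A):\mathbf a^\top\phi>t\}$ has norm at most $2|A|\log m$.*

**Assumption A.** There is a constant $C_0$ with the following property. For each $A\subset\mathcal U$ with $|A|\ge2$, some number $v_A$ satisfies

$$\|\hat v-v_A\|_A\le C_0\,|A|\,(\log m)\,R_A.$$

For the usual predictors, this assumption places no restriction on the population.

**Lemma 2.** *The predictors (P1)–(P3) satisfy Assumption A with $C_0=9$, for every population and every $\theta$.*

Both lemmas are proved in Section 7. From now on, $C$ denotes a constant that depends only on $C_0$ and may change from line to line.

## 3 The Signed Bootstrap Estimator

Let $D(\mathbf a)=\hat v(\mathbf a)-\bar r(\mathbf a)$ for resamples of size $n$. By (4),

$$\hat Y-\bar Y=(1-f)\{\hat v(s)-\bar r_{\mathcal U\setminus s}\}=(1-f)D(s)+(\bar r_s-\bar r_{\mathcal U}).\tag{6}$$

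The mean square of each term on the right has an unbiased estimator. Only the cross term needs an additional unit. We imitate that unit by drawing resamples of size $n+1$, and we use signed weights to cancel the effect of the resulting ties.

### 3.1 Description of the Method

**Step 1:** Put $M=\min(N,m^2)$, $K=M-n$ and $c=K/(2m)$. Compute the weights

$$w_h=\frac12(-c)^h\,\frac{h!\,K!}{(K+h)!},\qquad h=0,\dots,n-1.\tag{7}$$

**Step 2:** For each resample $\mathbf a\in\mathcal M_m(s)$, compute the jackknife statistic

$$H(\mathbf a)=\frac1m\sum_{j:a_j>0}a_j\,D(\mathbf a-\mathbf e_j)\,\{\bar r(\mathbf a-\mathbf e_j)-r_j\}.\tag{8}$$

**Step 3:** Weight each resample according to the number of sampled units that it omits:

$$\hat T=\sum_{\mathbf a\in\mathcal M_m(s)}w_{n-d(\mathbf a)}H(\mathbf a).\tag{9}$$

**Step 4:** Report

$$\mathrm{mse}=(1-f)\frac{S_s^2}{n}+(1-f)^2\{D(s)^2+2\hat T\}.\tag{10}$$

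There are $\binom{2n}{n+1}\le4^n$ resamples, and $|w_h|\le1/2$. For $n=5$ and $N=50$, the sizes used by Jiongo & Nguimkeu (2016), there are 210 resamples. The weights are then approximately $0.5$, $-0.0404$, $0.00632$, $-0.00144$ and $0.000425$.

### 3.2 Validity of the Estimator

The following inequality controls both the bias and the size of $\hat T$.

**Lemma 3.** *For every nonempty finite set $A$, every $c>0$ and every function $H$ on $\mathcal M_m(A)$,*

$$\Big|\sum_{\mathbf a\in\mathcal M_m(A)}(-c)^{|A|-d(\mathbf a)}H(\mathbf a)\Big|\le(1+c)^{(|A|+m)/2}\,c^{(|A|-m)/2}\,\|H\|_A.$$

**Proof.** It suffices to take $H(\mathbf a)=\zeta^{\mathbf a}$ with $|\zeta_j|\le1$ and to prove the bound with $\|H\|_A$ replaced by one. Put $\tau=\{c/(1+c)\}^{1/2}<1$. The sum is the coefficient of $u^m$ in

$$\prod_{j\in A}\Big(\frac{u\zeta_j}{1-u\zeta_j}-c\Big)=(1+c)^{|A|}\prod_{j\in A}\frac{u\zeta_j-\tau^2}{1-u\zeta_j}.$$

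For complex $z$ we have

$$|z-\tau^2|^2-\tau^2|1-z|^2=(1-\tau^2)(|z|^2-\tau^2).$$

Hence each fraction in the last product has modulus at most $\tau$ when $|u|=\tau$. Cauchy's estimate bounds the coefficient by $(1+c)^{|A|}\tau^{|A|-m}$, which is the stated quantity. □

We deduce a general result on estimating an average over $n+1$ units from $n$ units.

**Theorem 1.** *Let $A$ be a set of any size $M\ge m$, and let $H$ be any function on $\mathcal M_m(A)$. Put*

$$T_A=\binom Mm^{-1}\sum_{t\subset A,\ |t|=m}H(t).$$

*Let $s$ be a simple random sample of size $n$ from $A$. Define $\hat T$ by (7) and (9), with $K=M-n$ and $c=K/(2m)$. Then*

$$|E\hat T-T_A|\le e\sqrt m\,\kappa(M,n)\,\|H\|_A,\qquad|\hat T|\le\sqrt{2\pi m}\,\|H\|_s.$$

**Proof.** A given set of $d=n-h$ units lies in $s$ with probability $n!(K+h)!/(h!\,M!)$. Since $\binom Mm=2c\binom Mn$, the product of this probability and $w_h$ is

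$$\tfrac12(-c)^h\Big/\binom Mn=-(-c)^{m-d}\Big/\binom Mm.$$

The resamples with $d(\mathbf a)=m$ are exactly the subsets that appear in $T_A$. Therefore

$$T_A-E\hat T=\binom Mm^{-1}\sum_{\mathbf a\in\mathcal M_m(A)}(-c)^{m-d(\mathbf a)}H(\mathbf a).$$

We have $c=(M-m+1)/(2m)$ and $1+c=(M+m+1)/(2m)$. Lemma 3 thus gives

$$|T_A-E\hat T|\le\binom Mm^{-1}(2m)^{-m}\left\{\frac{(M+m+1)^{M+m}}{(M-m+1)^{M-m}}\right\}^{1/2}\|H\|_A.$$

The sequence $(q+1)^q/(q!\,e^q)$ is decreasing. So the ratio in braces is at most

$$e^{2m}\frac{(M+m)!}{(M-m)!}=e^{2m}(m!)^2\binom{M+m}m\binom Mm.$$

It follows that $|T_A-E\hat T|\le m!\,e^mm^{-m}\kappa(M,n)\|H\|_A$. The first claim follows from $m!\,e^mm^{-m}\le e\sqrt m$.

For the second claim, the beta integral gives

$$\hat T=\frac K2\int_0^1(1-x)^{K-1}\sum_{\mathbf a\in\mathcal M_m(s)}(-cx)^{n-d(\mathbf a)}H(\mathbf a)\,dx.$$

Apply Lemma 3 to the set $s$, with $cx$ in place of $c$. The inner sum is at most $(1+cx)^{n+1/2}(cx)^{-1/2}\|H\|_s$ in absolute value. Moreover, $(1+cx)^{n+1/2}\le e^{Kx/2}\le(1-x)^{-K/2}$. Hence

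$$|\hat T|\le\sqrt{\frac{\pi mK}2}\ \frac{\Gamma(K/2)}{\Gamma\{(K+1)/2\}}\ \|H\|_s.$$

Log-convexity of $\Gamma$ gives $\Gamma(x)/\Gamma(x+\frac12)\le(x+\frac12)^{1/2}/x\le(2/x)^{1/2}$ for $x\ge\frac12$. Taking $x=K/2$ completes the proof. □

To apply Theorem 1 we need the norm of the statistic (8). The next lemma is proved in Section 7.

**Lemma 4.** *Under Assumption A, the function (8) satisfies $\|H\|_A\le C|A|(\log m)R_A^2$ for all $A\subset\mathcal U$ with $|A|\ge2$.*

We can now state the main result.

**Theorem 2.** *Let $2\le n<N$, let $\theta$ be given, and let Assumption A hold. Under simple random sampling, the estimator (10) satisfies*

$$|E(\mathrm{mse})-\mathrm{MSE}|\le C(1-f)^2\,n^3\,\kappa(N,n)\,\min\big(R_{\mathcal U}^2,\ n^2S_{\mathcal U}^2\big).\tag{11}$$

*In addition, $|\hat T|\le Cn^2R_s^2$ for every sample. For the predictors (P1)–(P3), these bounds hold in every finite population, with an absolute constant $C$.*

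**Proof.** Given $s$, let $J$ be uniformly distributed on $\mathcal U\setminus s$. Then $s\cup\{J\}$ is a simple random sample of size $m$, and $J$ is uniformly distributed within it. Since $\bar r_s-\bar r_{\mathcal U}=(1-f)(\bar r_s-\bar r_{\mathcal U\setminus s})$,

$$E\{D(s)(\bar r_s-\bar r_{\mathcal U})\}=(1-f)E\{D(s)(\bar r_s-r_J)\}=(1-f)T_{\mathcal U}.$$

By (6), therefore,

$$\mathrm{MSE}=(1-f)S_{\mathcal U}^2/n+(1-f)^2\{ED(s)^2+2T_{\mathcal U}\}.$$

As $ES_s^2=S_{\mathcal U}^2$, the bias of (10) equals $2(1-f)^2(E\hat T-T_{\mathcal U})$.

We may generate $s$ by drawing a simple random sample $A$ of size $M=\min(N,m^2)$ and then drawing $s$ from $A$. Then $ET_A=T_{\mathcal U}$. Conditioning on $A$ and using Theorem 1 and Lemma 4, we obtain

$$|E\hat T-T_{\mathcal U}|\le Cm^{5/2}(\log m)\,\kappa(M,n)\,ER_A^2.$$

By (3) and $ES_A^2=S_{\mathcal U}^2$, we have $ER_A^2\le\min(R_{\mathcal U}^2,2m^2S_{\mathcal U}^2)$. If $M<N$, then $M=m^2$, and (1) gives

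$$\kappa(M,n)\le2^{-m}\exp\Big\{\frac{m^2}{2(m^2-m+1)}\Big\}\le2\cdot2^{-m}\le2\kappa(N,n).$$

This proves (11). The bound on $|\hat T|$ follows from the second part of Theorem 1 and Lemma 4 with $A=s$. □

The regression estimator obtained with $\hat v=\bar r$ has variance $(1-f)S^2_{\mathcal U}/n$. Thus (11) makes the bias exponentially small relative to that variance, uniformly over populations, when $f$ stays away from one.

If $\theta$ is fitted from the other areas, it is independent of $s$, and Theorem 2 applies conditionally on their samples. We may also average (11) over any population model with finite second moments, provided that the sample is drawn independently of the population. This bounds the bias for the MSE under model and design jointly. It covers all the contamination mixtures of Jiongo & Nguimkeu (2016).

## 4 Optimality of the Exponent

We now show that the factor $\kappa(N,n)$ cannot be avoided, even when the residuals take only two values.

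**Theorem 3.** *Consider (P1) with $\psi=\psi_b$, given $\theta$ and arbitrary known covariates. Put $\gamma=\sigma_e^2/\sigma_v^2$. Assume that $\max(2,2\sigma_e/\sigma_v)\le n<N$ and $0<\ell\le b\min(\sigma_e,\sigma_v)/3$, and let*

$$\delta=\frac{(1-f)^2\gamma\ell^2}{4n^2(n+\gamma)}\,\kappa(N,n).\tag{12}$$

*There are two distributions $\Pi_+$ and $\Pi_-$ on populations with these properties:*

*(i) all residuals belong to a set of two points of $[0,b(\sigma_e+\sigma_v)]$ at distance $\ell$;*

*(ii) the sample, including its labels, has the same law under $\Pi_+$ and $\Pi_-$;*

*(iii) the means of $\mathrm{MSE}$ under $\Pi_+$ and $\Pi_-$ differ by at least $2\delta$.*

*Consequently, every estimator of $\mathrm{MSE}$ has absolute design bias at least $\delta$ in some population satisfying (i).*

**Proof.** We first compute the predictor. Put $\rho=n/(n+\gamma)$, $r^\circ=b\sigma_v/\rho$ and $z_0=\lfloor n/2\rfloor$. Note that

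$$r^\circ-b\sigma_v=(1-\rho)r^\circ=\frac{b\sigma_e^2}{n\sigma_v}\le \frac{b\sigma_e}2.$$

Take the two values $r_-=r^\circ-\ell z_0/n$ and $r_+=r_-+\ell$. They lie in the interval stated in (i).

A sample with $z$ residuals equal to $r_+$ has mean $\bar r=r^\circ+\ell(z-z_0)/n\ge0$. Define

$$g(z)=\rho\bar r+(1-\rho)(\bar r-r^\circ)_+.$$

Then $\bar r-g=(1-\rho)\min(\bar r,r^\circ)$ and $\min(g,b\sigma_v)=\rho\min(\bar r,r^\circ)$. In particular, $|r_j-g|\le\ell+b\sigma_e/2<b\sigma_e$ for every sampled unit. Hence

$$\sigma_e^2\Phi_s(g)=n(\bar r-g)-\gamma\min(g,b\sigma_v)=0.$$

The nonincreasing function $\Phi_s$ is strictly decreasing near $g$, so $\hat v(s)=g(z)$.

Let $\Delta$ be the forward difference in $z$. The second difference of $(z-z_0)_+$ is the indicator of $z=z_0-1$. Therefore

$$|\Delta^ng(0)|=\frac{(1-\rho)\ell}n\binom{n-2}{z_0-1}\ge\frac{\gamma\ell\,2^{n-2}}{n^2(n+\gamma)},\tag{13}$$

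because this binomial coefficient is the largest in its row.

Next, let $Z$ be the number of population residuals equal to $r_+$, and write $(Z)_q$ for the falling factorial. For any function $G$ on $\{0,\dots,n\}$, the hypergeometric factorial moments give

$$EG(z)=\sum_{q=0}^n\Delta^qG(0)\binom nq\frac{(Z)_q}{(N)_q}.$$

The prediction error is $f\bar r+(1-f)g(z)-(r_-+\ell Z/N)$. Hence $\mathrm{MSE}$ is a polynomial in $Z$ of degree at most $m$. Only the cross term contributes to its coefficient $\lambda$ of $Z^m$, and

$$|\lambda|=\frac{2\ell(1-f)|\Delta^ng(0)|}{N\,(N)_n}=\frac{2\ell(1-f)^2|\Delta^ng(0)|}{(N)_m}.\tag{14}$$

Let $P$ be the monic discrete Chebyshev polynomial of degree $m$. It is orthogonal on $\{0,\dots,N\}$ to all polynomials of lower degree, and (Szegő 1975, Section 2.8)

$$\sum_{Z=0}^NP(Z)^2=\binom{2m}m^{-2}\frac{(N+m+1)!}{(2m+1)(N-m)!}.$$

The Cauchy–Schwarz inequality and the bound $\binom{2m}m\sqrt{2m+1}\le4^m$ now give

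$$\frac{\sum P^2}{\sum|P|}\ge\Big(\frac{\sum P^2}{N+1}\Big)^{1/2}\ge4^{-m}\Big\{\frac{(N+m)!}{(N-m)!}\Big\}^{1/2}=2^{-m}(N)_m\,\kappa(N,n).\tag{15}$$

Under $\Pi_\pm$, draw $Z$ with probabilities $2\max\{\pm P(Z),0\}/\sum|P|$, and assign $r_+$ to a uniformly chosen set of $Z$ units. The two laws of $Z$ have the same moments up to order $n$. Given $s$ and $Z$, a specified pattern with $z$ high values has probability $(Z)_z(N-Z)_{n-z}/(N)_n$. This is a polynomial of degree $n$ in $Z$, which proves (ii).

The means of $\mathrm{MSE}$ differ by $2|\lambda|\sum P^2/\sum|P|$. By (13)–(15) this is at least $2\delta$, which proves (iii). Any estimator has the same mean under $\Pi_+$ and $\Pi_-$, so the last claim follows. □

Theorems 2 and 3, together with (2), identify the minimax exponent.

**Corollary 1.** *For (P1) with $\psi=\psi_b$, fix $\theta$ and $L>0$. Let $B(N,n)$ be the infimum, over all MSE estimators, of the largest absolute design bias among populations with $R_{\mathcal U}\le L$. If $n\to\infty$ and $n/N\to f\in[0,1)$, then*

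$$-n^{-1}\log B(N,n)\to I(f),$$

*and the estimator (10) attains this exponent.*

Some condition on the predictor is needed in Theorem 2, as the polynomial construction of Shamir (1979) shows. Let $N$ be prime, label the units by the field $\mathbb F_N$, and put $y_j=u_j/N$ with $u_j\in\{0,\dots,N-1\}$. Predict the nonsampled $u_j$ by interpolating a polynomial of degree less than $n$ over $\mathbb F_N$.

If $u$ is a uniformly chosen polynomial of that kind, the MSE is zero. If the $u_j$ are independent and uniform, its mean is at least $(N-n)/(16N^2)$, since each nonsampled value is independent of the sample and has variance at least $1/16$. The sample has the same law in both cases. For this predictor, when $2n\le N\le4n$, every MSE estimator therefore has worst-case bias at least of order $1/n$.

## 5 Application: Many Areas and Estimated Parameters

In this section we use (P1) with $\psi=\psi_b$ in all $k$ areas, and we write $\theta=(\beta,\sigma_e,\sigma_v,b)$. We first ask how large the area samples must be for the average MSE to be estimable at nearly the parametric rate.

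**Corollary 2.** *Fix $\theta$ and $L\ge b(\sigma_e+\sigma_v)$. Let all areas have the same sizes $n$ and $N$, satisfying the conditions of Theorem 3. Let $\mathcal R$ be the minimax mean absolute error for estimating $k^{-1}\sum_i\mathrm{MSE}_i$, over populations with all $|r_{ij}|\le L$. Then, with $\delta$ as in (12),*

$$\delta\le\mathcal R\le CL^2n^3\{\kappa(N,n)+k^{-1/2}\}.$$

*Suppose further that $k\to\infty$, $n/N\to f<1$ and $n/\log k\to\alpha\in(0,\infty)$. Then $\mathcal R\le k^{-1/2+o(1)}$ if and only if $\alpha\ge1/\{2I(f)\}$. For smaller $\alpha$, $\mathcal R=k^{-\alpha I(f)+o(1)}$.*

**Proof.** The estimators $\mathrm{mse}_i$ are independent. By Theorem 2 and $|\hat v|\le L$, they are bounded by $Cn^2L^2$ and have bias at most $CL^2n^3\kappa(N,n)$. Their average gives the upper bound.

For the lower bound, draw all areas independently from $\Pi_+$, or all independently from $\Pi_-$. The data have the same law in both cases, while the means of the target differ by at least $2\delta$. The final statements follow from (2). □

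The lower bound does not depend on $k$. With $n$ and $N$ fixed, the average MSE converges to different limits under these two models. Hence no bootstrap, and no other method, is consistent under both.

In practice $\theta$ is fitted from the whole sample. To cover this case, define the average squared error and its estimate by

$$\mathcal L(\theta)=\frac1k\sum_{i=1}^k\{\hat Y_i(\theta)-\bar Y_i\}^2,\qquad\hat{\mathcal L}(\theta)=\frac1k\sum_{i=1}^k\mathrm{mse}_i(\theta).$$

**Theorem 4.** *Let $\Theta$ be a nonrandom parameter set such that $|y_{ij}-x_{ij}^\top\beta|\le L$ for all population units and all $\theta\in\Theta$. Put $n_*=\max_i n_i$ and $N_*=\max_i N_i$. Then*

$$E\sup_{\theta\in\Theta}|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\varepsilon_k:=CL^2\left\{\frac1k\sum_{i=1}^kn_i^3\kappa(N_i,n_i)+n_*^3\sqrt{\frac{p\log(kN_*)}k}\right\}.$$

The proof is in Section 7. For any estimator $\hat\theta$ with values in $\Theta$, it follows that

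$$\Big|E\hat{\mathcal L}(\hat\theta)-\frac1k\sum_{i=1}^kE\{\hat Y_i(\hat\theta)-\bar Y_i\}^2\Big|\le\varepsilon_k.$$

The MSE here includes the effect of estimating $\theta$, and $\hat\theta$ need not converge.

We may also choose all parameters, including the tuning constant $b$, by minimizing $\hat{\mathcal L}$ over $\Theta$. Any minimizer satisfies $E\{\mathcal L(\hat\theta)-\inf_\Theta\mathcal L\}\le2\varepsilon_k$. This carries the observed best prediction principle of Jiang et al. (2011) over to a robust nonlinear predictor.

## 6 Concluding Remarks

Under simple random sampling, the design MSE of the predictors (P1)–(P3) with given parameters can be estimated with exponentially small bias, with no description of the outliers. For the Sinha–Rao predictor with Huber's function, $I(f)$ is the best possible exponent. At small sampling fractions, about $\frac12\log_2k$ units per area are necessary and sufficient for estimating its average MSE at nearly the parametric rate, in the setting of Corollary 2.

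The results have several limits. We have not determined the power of $n$ that multiplies $\kappa$, and (11) is too crude to be numerically informative at sizes such as $n=5$. We report no simulations. The estimator for a single area can be negative and noisy, and its exact evaluation takes time exponential in $n$. Parameters fitted with an area's own sample are covered only through the averaged statement of Theorem 4. Finally, we have not treated unequal selection probabilities, scales estimated within the area, or the conditional-bias predictor of Jiongo et al. (2013).

## 7 Appendix: Proofs

**Proof of Lemma 1**

(i) This follows from $\zeta^{\mathbf a}\xi^{\mathbf a}=(\zeta\xi)^{\mathbf a}$, where the product $\zeta\xi$ is taken entrywise.

(ii) By linearity and scaling, we may assume that $G(\mathbf a)=\zeta^{\mathbf a}$ with $|\zeta_j|\le1$, and that $|\lambda_j|\le1$. Then $(q+1)\mathsf J_\lambda G(\mathbf a)$ is the coefficient of $u$ in $(\zeta+u\lambda)^{\mathbf a}$. When $|u|=1/q$, this function of $\mathbf a$ has norm at most $(1+1/q)^{q+1}$. Cauchy's integral formula gives

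$$\|\mathsf J_\lambda G\|_A\le\frac q{q+1}\Big(1+\frac1q\Big)^{q+1}\le e.$$

Taking $G=1$ and $q=n-1$ gives the statement about means.

(iii) We first replace $\phi$ by an integer vector, following the classical argument of Muroga et al. (1961). Subtracting $t/n$ from each $\phi_j$, we may assume that $t=0$. Let $\mathcal T$ be the set in question, and consider the polyhedron

$$\{\xi\in\mathbb R^A:\ \mathbf a^\top\xi\ge1\text{ for }\mathbf a\in\mathcal T,\quad\mathbf a^\top\xi\le0\text{ for }\mathbf a\in\mathcal M_n(A)\setminus\mathcal T\}.$$

It contains a positive multiple of $\phi$. Its constraint vectors include every $n\mathbf e_j$ and so span $\mathbb R^A$. Hence it has a vertex $\xi$. This vertex solves $W\xi=\eta$, where $W$ is a nonsingular matrix with rows in $\mathcal M_n(A)$ and $\eta$ has entries in $\{0,1\}$.

By Cramer's rule, $\phi^*=|\det W|\,\xi$ is an integer vector. Each entry is, up to sign, a determinant whose rows have $\ell_1$ norm at most $m$. Thus $|\phi_j^*|\le m^{|A|}$. With $Q=m^{|A|+1}$, we have $\mathbf a\in\mathcal T$ exactly when $1\le\mathbf a^\top\phi^*\le Q$. Therefore

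$$\mathbf 1_{\mathcal T}(\mathbf a)=\frac1{2\pi}\int_{-\pi}^\pi\prod_j\big(e^{\mathrm i\omega\phi_j^*}\big)^{a_j}\sum_{l=1}^Qe^{-\mathrm il\omega}\,d\omega.$$

The last sum has modulus at most $\min(Q,\pi/|\omega|)$. Consequently, $\|\mathbf 1_{\mathcal T}\|_A\le1+\log Q\le2|A|\log m$, since $|A|\ge2$ and $m\ge3$. □

**Proof of Lemma 2**

Fix $A$ and put $\Lambda=2|A|\log m$. For a rule $\hat v$, let $v_0$ and $v_1$ be its minimum and maximum on $\mathcal M_n(A)$. Then

$$\hat v-v_0=\int_{v_0}^{v_1}\mathbf 1\{\hat v>t\}\,dt.\tag{16}$$

For (P1), the function $\Phi_{\mathbf a}$ is continuous and nonincreasing. So $\hat v(\mathbf a)>t$ exactly when $\Phi_{\mathbf a}(t)>0$, which is a linear inequality in $\mathbf a$. By Lemma 1(iii), the integrand in (16) has norm at most $\Lambda$.

Monotonicity of $\psi$ also gives $\Phi_{\mathbf a'}(v+R_A)\le\Phi_{\mathbf a}(v)$ for all $\mathbf a,\mathbf a'\in\mathcal M_n(A)$ and all $v$. Hence $v_1-v_0\le R_A$, and so $\|\hat v-v_0\|_A\le\Lambda R_A$.

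For (P3), the $q$th order statistic exceeds $t$ exactly when $\sum_ja_j\mathbf 1\{r_j>t\}>n-q$. Its range is at most $R_A$, so the same bound holds. The bound passes to convex combinations.

For (P2), let $\hat v$, $v_0$ and $v_1$ refer to (P1). The correction term equals

$$\frac1n\sum_ja_j\psi_{b'}(r_j-v_0)-\int_{v_0}^{v_1}\Big\{\frac1n\sum_ja_j\mathbf 1(|r_j-t|<b')\Big\}\mathbf 1\{\hat v>t\}\,dt.$$

The numbers $\psi_{b'}(r_j-v_0)$ have range at most $R_A$. By Lemma 1(ii), the first term differs from a constant by a function of norm at most $eR_A/2$. By all three parts of Lemma 1, the integral has norm at most $e\Lambda R_A$. Adding the bound for (P1) gives

$$\{(1+e)\Lambda+e/2\}R_A\le9|A|(\log m)R_A.\qquad\square$$

**Proof of Lemma 4**

For $\mathbf a\in\mathcal M_m(A)$ we have $\sum_ja_j\{\bar r(\mathbf a-\mathbf e_j)-r_j\}=0$. So (8) does not change when a constant is added to $D$.

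Let $r_j'$ be $r_j$ minus the midrange of the residuals on $A$, so that $|r_j'|\le R_A/2$. Let $\bar r'$ be the corresponding mean on $\mathcal M_n(A)$, and put $G=\hat v-v_A-\bar r'$. Then

$$H=\mathsf J_{\mathbf 1}(G\,\bar r')-\mathsf J_{r'}G.$$

Lemma 1 gives $\|\bar r'\|_A\le eR_A/2$ and $\|H\|_A\le\frac12e(e+1)R_A\|G\|_A$. By Assumption A, $\|G\|_A\le(C_0|A|\log m+e/2)R_A$. □

**Proof of Theorem 4**

Put $X_i(\theta)=\mathrm{mse}_i(\theta)-\{\hat Y_i(\theta)-\bar Y_i\}^2$. All residuals and all values of $\hat v$ lie in $[-L,L]$. For fixed $\theta$ the $X_i(\theta)$ are independent, and Theorem 2 gives

$$|EX_i(\theta)|\le CL^2n_i^3\kappa(N_i,n_i),\qquad|X_i(\theta)|\le CL^2n_*^2.\tag{17}$$

We reduce $\Theta$ to a finite set. Let $\epsilon=L4^{-n_*}/k$ and $\mathcal G=\epsilon\mathbb Z\cap[-L,L]$. Call two parameter values equivalent if they give the same truth value to each of the statements

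$$r_{ij}>t,\qquad\hat v_i(\mathbf a)>t\qquad\big(i\le k,\ j\in\mathcal U_i,\ \mathbf a\in\mathcal M_{n_i}(\mathcal U_i),\ t\in\mathcal G\big).$$

Within an equivalence class, every residual and every value of $\hat v_i$ varies by at most $\epsilon$. Hence $H$, $D^2$, $S_{s_i}^2$ and the squared error in (6) vary by at most $CL\epsilon$. The absolute values of the weights in (9) sum to at most $4^{n_*}$. So each $X_i$ varies by at most $CL^2/k$ within a class.

To count the classes, put $b_1=b\sigma_e$, $b_2=b\sigma_e^2/\sigma_v$ and $\gamma=\sigma_e^2/\sigma_v^2$. By (5), $\hat v_i(\mathbf a)>t$ is equivalent to

$$\sum_ja_j\psi_{b_1}(y_{ij}-x_{ij}^\top\beta-t)-\psi_{b_2}(\gamma t)>0.$$

For fixed $(i,\mathbf a,t)$, the left side has at most $n_*+1$ terms. Each term has three pieces that are affine in $(\beta,b_1,b_2,\gamma)$, and the signs of two affine functions determine which piece applies. The inequality is therefore decided by the signs of at most $3^{n_*+2}$ affine functions. Each statement $r_{ij}>t$ is itself an affine inequality.

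There are at most $N_*^{n_*}$ resamples per area and at most $2k4^{n_*}+1$ grid points. Thus the class of $\theta$ is determined by the signs of $F$ affine functions on $\mathbb R^{p+3}$, where $\log F\le Cn_*\log(kN_*)$.

The number of sign patterns of $F$ affine functions on $\mathbb R^q$ is at most $\sum_{l=0}^q2^l\binom Fl\le(2F+1)^q$, as one sees by adding the hyperplanes one at a time. Choosing one point from each class gives a nonrandom set $\Theta_0$ with $\log(2|\Theta_0|)\le Cpn_*\log(kN_*)$. By Hoeffding's maximal inequality and (17),

$$E\max_{\theta\in\Theta_0}\Big|\frac1k\sum_{i=1}^k\{X_i(\theta)-EX_i(\theta)\}\Big|\le CL^2n_*^2\sqrt{\frac{pn_*\log(kN_*)}k}.$$

Adding the bias in (17) and the approximation error $CL^2/k$ proves the theorem. □
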